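# FASTER THAN KERNEL DECONVOLUTION: MINIMAX RATES FOR LOCALLY MONOTONE AUTOREGRESSIONS OBSERVED WITH ERROR

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the hidden autoregression $X_{t+1}=m(X_t,\dots,X_{t-p+1})+\eta_{t+1}$, $Y_t=X_t+\varepsilon_t$, which is the logarithmic form of a stochastic volatility model. For errors of order $\delta\ge1$ and $m$ with $k\ge2$ derivatives, the quadratic risk of kernel deconvolution is $n^{-2k/(2k+p+\gamma)}$ with $\gamma=2p\delta$. We show that the innovation law changes this exponent where $m$ is strictly increasing, assuming geometric mixing and a smooth positive stationary density.

First, let errors and innovations be bounded, with edges of orders $\delta$ and $s$, and let $m$ increase over the range of the errors. Then $\gamma=(p+1)\delta+s-2$ is attained using the endpoints of the two laws but neither density. Second, for known Laplace-type errors and known innovations of order $s<1$, such as Gamma laws, $\gamma=2p\delta+2s-2$ is attained. On suitably placed boxes, we prove that both exponents are minimax for the dependent sample whenever they are below $2p\delta$. For Laplace-type errors and $s\ge1$, we prove that $2p\delta$ cannot be improved.

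Key Words and Phrases: Errors-in-variables, Nonlinear autoregression, Stochastic volatility, Support frontier, Minimax rate.

AMS Classifications: Primary 62G05; Secondary 62M05, 62C20.

## 1. Introduction

Comte (2004) writes a nonparametric stochastic volatility model as an autoregression with errors in variables, and applies to it the estimator of Fan and Truong (1993). When the characteristic function of the error decays like $|t|^{-\delta}$, she obtains for one lag, and announces for $p$ lags, the quadratic risk

$$\mathcal R_n(\gamma)=n^{-2k/(2k+p+\gamma)}\qquad\text{with }\gamma=2p\delta .\tag{1}$$

The rate is called optimal by reference to the lower bound for independent regression. The method needs the whole error law, and it excludes uniform errors, whose characteristic function has zeros.

The same exponent governs the multivariate results of Fan and Masry (1992) and Chichignoud *et al.* (2017), the adaptive volatility estimators of Comte *et al.* (2010), and the confidence bands of Kato and Sasaki (2019). Dedecker *et al.* (2014) obtain faster rates for parametric $m$. Delaigle and Meister (2011) allow zeros of the characteristic function. For an unknown error law and no auxiliary sample, Schennach and Hu (2013) prove identification, and Gassiat *et al.* (2022) obtain logarithmic rates for a latent density. We know of no lower bound for $m$ in the dependent experiment with ordinary smooth errors.

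A kernel estimator uses $Y_{t+1}$ only through its conditional mean. Where $m$ has a slope, however, $Y_{t+1}$ also carries information on the position of the regressors. We determine the value of this information in terms of the order $s$ of the singularities of the innovation density.

| Errors | Innovations | Minimax $\gamma$ | Required knowledge of the laws |
|---|---|---|---|
| bounded | bounded, $s<(p-1)\delta+2$ | $(p+1)\delta+s-2$ | endpoints, a bound on the orders |
| Laplace type | $s\le1$ | $2p\delta+2s-2$ | both laws |

The precise conditions are in Sections 2 and 3. In the first line, each additional lag adds $\delta$ to $\gamma$ instead of $2\delta$. An estimator that does not know the error density is thus polynomially faster than kernel deconvolution with that density known. This does not contradict Fan and Truong, whose supremum includes smooth response errors. For Laplace-type errors and smooth innovations, our lower bound confirms the optimality asserted by Comte.

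Several ingredients are borrowed. Fitting a density near a support curve of unknown sharpness goes back to Hall *et al.* (1997); see also Härdle *et al.* (1995), and Goldenshluger and Tsybakov (2004) for endpoints observed with error. Matching deconvolved quantiles comes from uncoupled regression (Carpentier and Schlüter (2016), Rigollet and Weed (2019)). It is known that distribution functions are easier to deconvolve than densities (Dattner *et al.* (2011)). The lower bound uses Nummelin's (1978) splitting and Prouhet's (1851) sign patterns.

Section 2 describes the model, the assumptions and the estimators. Section 3 states the results, and Section 4 contains the proofs.

## 2. The Framework

### 2.1. The model.

For returns $\exp(X_t/2)\xi_t$, the logarithm of the squared return is $Y_t=X_t+\varepsilon_t$ with $\varepsilon_t=\ln\xi_t^2$. We study

$$X_{t+1}=m(S_t)+\eta_{t+1},\qquad S_t=(X_t,\dots,X_{t-p+1}),\qquad Y_t=X_t+\varepsilon_t,\tag{2}$$

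from the observations $Y_{2-p},\dots,Y_{n+1}$.

**A1** $X$ is stationary. The sequences $\eta$ and $\varepsilon$ are i.i.d., with densities $f_\eta$ and $f_\varepsilon$. The variable $\eta_{t+1}$ is independent of $(X_u)_{u\le t}$, and $\varepsilon$ is independent of $X$.

We write $|\cdot|$ for the maximum norm and $F^\star(t)=\int e^{itx}F(x)dx$.

### 2.2. Stability and regularity assumptions.

Fix an integer $k\ge2$, a constant $M\ge1$ and a compact box $Q\subset\mathbb R^p$ with nonempty interior. Let $Q^+$ be the closed $1/M$-neighbourhood of $Q$.

**A2** The strong mixing coefficients of $X$ satisfy $\alpha_j\le Me^{-j/M}$.

**A3** On $Q^+$, $m$ is $C^k$, and $S_t$ has a $C^{k-1}$ density $f_S\ge1/M$. These functions and their derivatives up to the stated orders are bounded by $M$.

**A4** $\partial_jm\ge1/M$ on $Q^+$ for $j=1,\dots,p$.

For errors supported by $[\varepsilon_-,\varepsilon_+]$ we add the following condition. It holds if A4 extends over the range of the errors.

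**A5** $m(v-e)\le m(v)-\min(|e|,1)/M$ for $v\in Q^+$ and $e\in[0,\varepsilon_+-\varepsilon_-]^p$.

For given $f_\varepsilon$ and $f_\eta$, let $\mathcal F_{k,M}$ be the class of functions $m$, each taken with a stationary solution of (2), that satisfy A1–A4, and also A5 if the errors are bounded.

### 2.3. Assumptions on the errors and innovations.

Call a density $f$ *piecewise smooth of order* $s>0$ if it has an exponential moment and there is a finite subset $\Sigma$ of its support such that:

- near each $\sigma\in\Sigma$, $f(\sigma+u)=w_0(u)+u_+^{s-1}w_+(u)+(-u)_+^{s-1}w_-(u)$ with $C^\infty$ functions $w_0,w_\pm$;
- outside any neighbourhood of $\Sigma$, $f$ is $C^\infty$ and $|f^{(j)}(u)|\le C_j(1+|u|)^jf(u)$ for all $j$.

Here $u_+^{s-1}=0$ for $u\le0$. A Gamma density has its shape parameter as order, a Laplace density has order 2, and a Gaussian density has every order. We consider two cases, with $\delta\ge1$ and $s>0$.

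**(B)** *Bounded laws.* We have $f_\varepsilon(u)=[(u-\varepsilon_-)(\varepsilon_+-u)]_+^{\delta-1}w_\varepsilon(u)$ and $f_\eta(u)=[(u-\eta_-)(\eta_+-u)]_+^{s-1}w_\eta(u)$, with positive $C^\infty$ functions $w_\varepsilon,w_\eta$.

**(L)** *Laplace-type errors.* The densities $f_\varepsilon$ and $f_\eta$ are piecewise smooth of orders $\delta$ and $s$. Moreover, $f_\varepsilon$ is bounded away from zero on compact sets, and $|f_\varepsilon^{(j)}|\le C_jf_\varepsilon$ near infinity.

Throughout, we set

$$\beta=\delta+s>1,\qquad \nu=(p+1)\delta+s>2 .$$

### 2.4. The estimators.

Fix $x\in Q$.

2.4.1. *The frontier estimator.* In case (B), put

$$V_t=(Y_t-\varepsilon_-,\dots,Y_{t-p+1}-\varepsilon_-),\qquad Z_t=Y_{t+1}-\varepsilon_+-\eta_+ .$$

By A5, $Z_t\le m(V_t)$ when $V_t\in Q^+$. Near equality forces $p+1$ errors and one innovation to be close to their endpoints. One event of probability about $h^\nu$ therefore locates all the regressors to within $h$.

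Let $L=pM+2$. Choose a smooth function $0\le\chi\le1$ that is positive exactly on $(-1,1)^p\times(-3L,3L)$. For dyadic $h$, take $\max\{Z_t:|V_t-x|\le h,\ 1\le t\le n\}$, with $\max\emptyset=-\infty$. Truncate it to $[-M,M]$ and round it down to $h\mathbb Z$; call the result $z_h$. Set

$$U_t=\frac{(V_t-x,\,Z_t-z_h)}h,\qquad N_h=\sum_{t=1}^n\chi(U_t),\qquad \hat\Phi_h(\omega)=\frac1{N_h}\sum_{t=1}^n\chi(U_t)e^{i\omega\cdot U_t},$$

with $\hat\Phi_h=0$ if $N_h=0$.

Let $\Theta$ be the compact convex set of triples $\theta=(P,W,b)$ such that:

- $P$ is a polynomial of degree at most $k-1$, with $|P|\le2L$ on $[-1,1]^p$;
- $W$ is a polynomial of degree at most $k-2$, with $W(0)=1$ and $1/2\le W\le2$ on $[-1,1]^p\times[0,5L]$;
- $2\le b\le M$.

Define

$$g_\theta(v,z)=(P(v)-z)_+^{b-1}\,W(v,P(v)-z).$$

Let $\Phi_\theta$ be the characteristic function of the density proportional to $\chi g_\theta$. Choose $(\hat P_h,\hat W_h,\hat b_h)$ to minimize $\|\hat\Phi_h-\Phi_\theta\|$, the norm being that of $\mathbb L_2([-1,1]^{p+1})$. Put $\hat m_h=z_h+h\hat P_h(0)$.

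To select the bandwidth, start from the largest dyadic $h\le1/\ln n$. Halve $h$ as long as

$$N_h\ge h^{2-2k}\quad\text{and}\quad|z_{h/2}-z_h|\le2Lh .\tag{3}$$

If $\hat h$ is the value at which this stops, set $\hat m^{F}(x)=\hat m_{\hat h}$.

2.4.2. *The matching estimator.* In case (L), let

$$\mathcal D_\varepsilon[F](y)=\frac1{2\pi}\int e^{ity}\frac{F^\star(-t)}{f_\varepsilon^\star(t)}\,dt,$$

so that $\mathbb E\,\mathcal D_\varepsilon[F](u+\varepsilon_1)=F(u)$. Define $\mathcal D_\eta$ and $\mathcal D_{\varepsilon+\eta}$ with the denominators $f_\eta^\star$ and $f_\varepsilon^\star f_\eta^\star$.

Let $K$ be a smooth kernel supported by $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k-1$. Write $K_h=K(\cdot/h)/h$ and $\bar K(u)=\int_{-\infty}^uK$. Let $w\ge0$ be smooth, supported by $[-1/M,1/M]$ and positive at $0$, and put $w_x=w(\cdot-x_1)$. Let $\zeta\in C_c^\infty$ equal one on $[-M,M]$. With $\Pi_t=\prod_{j=2}^p\mathcal D_\varepsilon[K_h(\cdot-x_j)](Y_{t-j+1})$, define

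$$\hat\Delta(z)=\frac1n\sum_{t=1}^n\Pi_t\Big\{\mathcal D_\varepsilon[w_x](Y_t)\,\mathcal D_{\varepsilon+\eta}\big[\zeta\bar K(\tfrac{z-\cdot}h)\big](Y_{t+1})-\mathcal D_\varepsilon\big[w_x\bar K(\tfrac{x_1-\cdot}h)\big](Y_t)\Big\}.$$

This compares the weighted probabilities of $\{m(S_t)\le z\}$ and $\{X_t\le x_1\}$, the other lags being held at $x_2,\dots,x_p$. The two agree at $z=m(x)$, so we set

$$\hat m^{Q}(x)=-M+\mathrm{Leb}\{z\in[-M,M]:\hat\Delta(z)<0\}.$$

## 3. Results in $\mathbb L_2$-norm

### 3.1. Bounded errors.

**Theorem 3.1.** *In case* (B)*, if $\nu\le M$, then*

$$\sup_{\mathcal F_{k,M}}\ \sup_{x\in Q}\ \mathbb E\big(\hat m^F(x)-m(x)\big)^2=O\big(\mathcal R_n((p+1)\delta+s-2)\big).$$

The estimator depends only on $p,k,M,\varepsilon_-,\varepsilon_+$ and $\eta_+$. If $\eta_+$ is unknown, omitting it from $Z_t$ and enlarging $M$ gives an estimator of $m+\eta_+$.

For uniform errors and innovations the rate is $n^{-2k/(2k+2p)}$, whereas (1) gives $n^{-2k/(2k+3p)}$. The gain does not come from zeros of $f_\varepsilon^\star$. If $|\xi_t|$ is uniform on $[1,2]$, then $f_\varepsilon^\star(t)=(2\cdot4^{it}-1)/(1+2it)$. This error is ordinary smooth of order one in the classical sense, and with uniform innovations the rate is again $n^{-2k/(2k+2p)}$.

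### 3.2. Laplace-type errors.

**Theorem 3.2.** *In case* (L)*, assume $|f_\varepsilon^\star(t)|\ge c(1+|t|)^{-\delta}$ and $|f_\eta^\star(t)|\ge c(1+|t|)^{-s}$ for some $c>0$. Let $\gamma=2p\delta+2s-2$ and $h=n^{-1/(2k+p+\gamma)}$. Then*

$$\sup_{\mathcal F_{k,M}}\ \sup_{x\in Q}\ \mathbb E\big(\hat m^Q(x)-m(x)\big)^2=O(\mathcal R_n(\gamma)).$$

The proof uses A4 only for $j=1$. The infinite variance returns of Comte (2004, Proposition 3.2) give Laplace errors, and her rate for $p=1$, $k=2$ is $n^{-4/9}$. With Gamma innovations of shape $s<1$, Theorem 3.2 gives $n^{-4/(7+2s)}$.

### 3.3. Lower bounds.

We say that $Q$ is *admissible* if both of the following hold.

- All its sides lie in one translate of an open interval on which $f_\eta$ is smooth and positive.
- Its first side is disjoint from the others.

The first condition is automatic for Gamma, Laplace and Gaussian innovations. The second is void for $p=1$.

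**Theorem 3.3.** *Let $Q$ be admissible. In case* (L)*, put $\gamma=2p\delta-2(1-s)_+$. In case* (B)*, assume $\nu-2\ne2p\delta$ and put $\gamma=\min(\nu-2,\,2p\delta)$. Then, for every sufficiently large $M$,*

$$\liminf_{n\to\infty}\ \mathcal R_n(\gamma)^{-1}\inf_{\hat m}\ \sup_{\mathcal F_{k,M}}\mathbb E\int_Q(\hat m-m)^2>0 .$$

*The infimum is over all estimators based on the whole sample, with $f_\varepsilon$ and $f_\eta$ known.*

For admissible $Q$ and large $M$, Theorem 3.1 is therefore sharp when $s<(p-1)\delta+2$, and knowing the densities would not improve the rate. Theorem 3.2 is sharp when $s\le1$. In case (L) with $s\ge1$, and in particular for Gaussian innovations, no estimator improves on (1).

These results do not cover Gaussian $\xi_t$, critical points of $m$, or the optimal rate in the borderline case $\nu-2=2p\delta$ of (B).

## 4. Proofs

Constants $c,C>0$ may depend on $p,k,M,Q$ and the two laws. They do not depend on $n,h,x$ or $m$. We take $n$ large.

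### 4.1. Proof of Theorem 3.1.

Let $D_t=m(V_t)-Z_t$ be the depth below the frontier.

**Lemma 4.1.** *For some $r>0$, the pair $(V_t,D_t)$ has on $\{\mathrm{dist}(v,Q)\le r,\ 0<D\le r\}$ a density $D^{\nu-1}A(v,D)$. Here $A\ge c$, and $A$ is bounded in $C^{k-1}$.*

*Proof.* We have $V_t=S_t+e$ and $Z_t=m(S_t)-e_0$, where

$$e_j=\varepsilon_{t-j+1}-\varepsilon_-,\qquad e_0=(\varepsilon_+-\varepsilon_{t+1})+(\eta_+-\eta_{t+1}).$$

These variables are nonnegative, mutually independent and independent of $S_t$. We use twice the identity

$$\int_0^D\tau^{a-1}F(\tau)(D-\tau)^{b-1}G(D-\tau)\,d\tau=D^{a+b-1}\int_0^1u^{a-1}(1-u)^{b-1}F(Du)G(D-Du)\,du.\tag{4}$$

It shows first that, near zero, the density of $e_0$ is $e_0^{\beta-1}$ times a smooth positive function.

Write $D_t=\tau+e_0$ with $\tau=m(V_t)-m(V_t-e)$. By A5, $D_t\le r$ forces $|e|\le Mr$, so that $S_t\in Q^+$ for small $r$. Put $e=\rho u$ with $u$ in the unit simplex. The map $\rho\mapsto m(v)-m(v-\rho u)$ has derivative at least $1/M$. Its inverse $\rho(v,\tau)$ is $C^k$ and vanishes at $\tau=0$. Hence $\partial_\tau\rho$ and $\rho/\tau=\int_0^1\partial_\tau\rho(v,\lambda\tau)d\lambda$ are bounded below, and bounded in $C^{k-1}$, uniformly in $u$.

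The density of $(V_t,\tau,u)$ is proportional to

$$\tau^{p\delta-1}\,(\rho/\tau)^{p\delta-1}\,\partial_\tau\rho\ f_S(v-\rho u)\prod_ju_j^{\delta-1},$$

multiplied by a smooth positive function of $\rho u$. Integrate over $u$ and apply (4) with $a=p\delta$, $b=\beta$. □

**Lemma 4.2.** $|\theta-\theta'|\le C\|\Phi_\theta-\Phi_{\theta'}\|$ *on* $\Theta$.

*Proof.* For smooth compactly supported $\psi$,

$$\int\psi g_\theta=\int\!\!\int_0^\infty\psi(v,P(v)-D)\,D^{b-1}W(v,D)\,dD\,dv,\tag{5}$$

so $\theta\mapsto\Phi_\theta$ is $C^1$. Since $\Theta$ is compact and convex, it suffices to show that this map and its differential are injective. We use the fact that a compactly supported integrable function is determined by its Fourier transform on a cube.

If $\Phi_\theta=\Phi_{\theta'}$, then $g_\theta$ and $g_{\theta'}$ are proportional on $\{\chi>0\}$. Their supports give $P=P'$, and their orders of vanishing give $b=b'$. The normalization $W(0)=W'(0)=1$ then gives $W=W'$.

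If the differential vanishes in the direction $(\dot P,\dot W,\dot b)$, then $\dot g=\lambda g_\theta$ on $\{\chi>0\}$ for some constant $\lambda$. For $0<D<L$ this reads

$$\dot P\,\big[(b-1)W/D+\partial_DW\big]+\dot b\,W\ln D+\dot W=\lambda W .$$

Letting $D\to0$ gives $\dot P=0$, and then $\dot b=0$. Since $\dot W(0)=0$, we get $\lambda=0$ and $\dot W=0$. □

*A variance inequality.* Let $h\le1/\ln n$. Let $\psi_t$ be a function of $(V_t,Z_t)$, bounded by one and vanishing unless $|V_t-x|\le h$. Since $f_\varepsilon$ is bounded, $\bar\psi_t=\mathbb E(\psi_t|X)$ satisfies $|\bar\psi_t|\le Ch^p$. For $j>p$,

$$|\mathrm{cov}(\psi_0,\psi_j)|=|\mathrm{cov}(\bar\psi_0,\bar\psi_j)|\le C\min(h^p\,\mathbb E|\psi_0|,\ \alpha_{j-p}).$$

Use the first bound for $j\le C\ln n$ and the second beyond. The lags $j\le p$ contribute at most $C\,\mathbb E|\psi_0|$. Thus

$$\mathrm{Var}\Big(\sum_{t=1}^n\psi_t\Big)\le C(n\,\mathbb E|\psi_0|+1).\tag{6}$$

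*A fixed bandwidth.* Put $\mu_h=nh^{p+\nu}$, and consider dyadic $h\le1/\ln n$ with $\mu_h\ge1$. We always have $z_h\le m(x)+pMh$. If some $t$ satisfies $|V_t-x|\le h$ and $D_t\le D$, then $z_h\ge m(x)-(L-1)h-D$. For $D\ge h$, Lemma 4.1, (6) and Chebyshev's inequality show that no such $t$ exists with probability at most $C/(nh^p\min(D,r)^\nu)$.

Let $G_h=\{|z_h-m(x)|\le Lh\}$. Since $\nu>2$ and $z_h$ is bounded, integrating this tail gives

$$\mathbb P(G_h^c)\le C/\mu_h,\qquad\mathbb E\big[(z_h-m(x))^2;G_h^c\big]\le Ch^2/\mu_h.\tag{7}$$

On $G_h$, $z_h$ takes at most $2L+1$ values. Fix such a value $z$, and compute $U_t,N_h,\hat\Phi_h$ with $z$ in place of $z_h$. By Lemma 4.1, for $\psi$ supported in the closure of $\{\chi>0\}$, $\mathbb E\psi(U_t)$ equals $h^{p+\nu}A(x,0)$ times the integral (5), with $b=\nu$ and with $P,W$ replaced by

$$\frac{m(x+hv)-z}{h}\qquad\text{and}\qquad\frac{A(x+hv,hD)}{A(x,0)} .$$

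These functions differ by $O(h^{k-1})$ from their Taylor polynomials of degrees $k-1$ and $k-2$. The polynomials define a point $\theta^*\in\Theta$ with $z+hP^*(0)=m(x)$. It follows that $\mathbb EN_h\asymp\mu_h$, and that $\Phi=\mathbb E(N_h\hat\Phi_h)/\mathbb EN_h$ satisfies $\|\Phi-\Phi_{\theta^*}\|\le Ch^{k-1}$.

Since $|\hat\Phi_h|\le1$,

$$|\hat\Phi_h-\Phi|\le\frac{|N_h\hat\Phi_h-\mathbb E(N_h\hat\Phi_h)|+|N_h-\mathbb EN_h|}{\mathbb EN_h}.$$

Hence $\mathbb E\|\hat\Phi_h-\Phi\|^2\le C/\mu_h$ by (6). Apply Lemma 4.2 and sum over the values of $z$. On $G_h^c$, use (7) and the deterministic bound $|\hat m_h-z_h|\le2Lh$. We obtain

$$\mathbb E(\hat m_h-m(x))^2\le C(h^{2k}+h^2/\mu_h),\qquad\mathbb P(N_h\notin[c\mu_h,C\mu_h])\le C/\mu_h.\tag{8}$$

*The selected bandwidth.* Define $h_*$ by $\mu_{h_*}=h_*^{2-2k}$, so that $h_*^{2k}=\mathcal R_n(\nu-2)$. Choose dyadic $h_1<h_*<h_2$ whose ratios to $h_*$ are bounded but sufficiently far from one. We split the risk according to $\hat h$.

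- The boundedly many values in $[h_1,h_2]$ contribute $O(h_*^{2k})$ by (8).
- For $h>h_2$, the rule (3) stops at $h$ only if $G_h$ fails, $G_{h/2}$ fails, or $N_h<c\mu_h$. Hence $\mathbb P(\hat h=h)\le C/\mu_h$, and by (7) this value contributes at most $Ch^2/\mu_h$. The sum over such $h$ is $O(h_*^{2k})$.
- The event $\hat h<h_1$ requires $N_{h_1}\ge h_1^{2-2k}>C\mu_{h_1}$, so its probability is at most $C/\mu_{h_1}$. On it, (3) gives $|\hat m^F(x)-z_{h_1}|\le6Lh_1$. By (7), the contribution is at most $Ch_1^2/\mu_{h_1}=O(h_*^{2k})$. □

### 4.2. Proof of Theorem 3.2.

*The mean.* Write $v=(v_1,v')$ and set

$$F_1(u,v')=\int_{v_1\le u}w_x(v_1)f_S(v)\,dv_1,\qquad F_2(z,v')=\int_{m(v)\le z}w_x(v_1)f_S(v)\,dv_1 .$$

By A3 and A4, both functions are $C^k$ in their first argument. Moreover,

$$\mathbb E\hat\Delta(z)=\int\prod_{j\ge2}K_h(v_j-x_j)\Big[\big(K_h*F_2(\cdot,v')\big)(z)-\big(K_h*F_1(\cdot,v')\big)(x_1)\Big]dv'.$$

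The bracket equals $F_2(z,v')-F_1(x_1,v')+O(h^k)$.

Define $u(v')$ near $x'$ by $m(u(v'),v')=m(x)$. At $z=m(x)$, the difference $F_2-F_1$ is the product of $u(v')-x_1$ and a $C^{k-1}$ function. The first factor is $C^k$ and vanishes at $x'$. The product is therefore a polynomial in $v'-x'$ of degree less than $k$ without constant term, plus $O(|v'-x'|^k)$. Hence $\mathbb E\hat\Delta(m(x))=O(h^k)$.

Next, $\partial_zF_2$ is Lipschitz, so $\partial_z\mathbb E\hat\Delta(z)=\partial_zF_2(z,x')+O(h)$. The main term is nonnegative, and it is bounded below near $m(x)$. Thus, for $|z|\le M$,

$$\mathrm{sign}(z-m(x))\ \mathbb E\hat\Delta(z)\ge c|z-m(x)|-Ch^k.\tag{9}$$

*The fluctuation.* Let $F$ be either of the two smoothed step functions in $\hat\Delta$. Then $\|F^{(j)}\|_1\le C_jh^{1-j}$ for $j\ge1$, so $|F^\star(t)|\le C_j(1+|t|)^{-1}(1+h|t|)^{-j}$. Consequently

$$\|\mathcal D_{\varepsilon+\eta}F\|_2^2\le Ch^{1-2\beta},\qquad\|\mathcal D_{\varepsilon+\eta}F\|_\infty\le Ch^{-\beta},\qquad\|\mathcal D_\eta F\|_\infty\le Ch^{-s}.$$

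The first two bounds also hold for $\mathcal D_\varepsilon F$. Likewise, $\|\mathcal D_\varepsilon K_h\|_2^2\le Ch^{-1-2\delta}$ and $\|\mathcal D_\varepsilon K_h\|_\infty\le Ch^{-1-\delta}$.

Let $\psi_t$ be the summand of $\hat\Delta(z)$, and $\bar\psi_t=\mathbb E(\psi_t|X)$. Since $f_\varepsilon$ is bounded,

$$\mathbb E(\psi_t^2|X)\le Ch^{-p-\gamma},\qquad\psi_t^2\le Ch^{-2p-\gamma},\qquad\bar\psi_t^2\le Ch^{-2(p-1)-2s}\le Ch^{-p-\gamma}.$$

Given $X$, the variables $\psi_t-\bar\psi_t$ split into $p+1$ sequences of independent centered variables. We apply Rosenthal's inequality to each and use $h^{-p}\le n$. For the $\bar\psi_t$ we use Yokoyama's (1980) bound: a centered, stationary, geometrically strongly mixing sequence bounded by $b$ has partial sums with fourth moment at most $Cn^2b^4$. Together these give

$$\mathbb E\big(\hat\Delta(z)-\mathbb E\hat\Delta(z)\big)^4\le C(nh^{p+\gamma})^{-2}=Ch^{4k}.\tag{10}$$

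*Conclusion.* Let $T$ be the symmetric difference of $\{\hat\Delta<0\}$ and $\{z<m(x)\}$ within $[-M,M]$. Then

$$(\hat m^Q(x)-m(x))^2\le\mathrm{Leb}(T)^2\le4\int_T|z-m(x)|\,dz .$$

By (9) and (10), $\mathbb P(z\in T)\le C\min(1,h^{4k}|z-m(x)|^{-4})$. Integration gives the bound $Ch^{2k}$. □

### 4.3. Proof of Theorem 3.3.

We write $H^2(\pi,\tilde\pi)=\int(\sqrt\pi-\sqrt{\tilde\pi})^2$. The singular sets of the two densities are $\Sigma_\varepsilon$ and $\Sigma_\eta$. In case (B) they consist of the endpoints.

4.3.1. *The hypotheses.* After translating $X$, the sides of $Q$ lie in an open interval $J$ on which $f_\eta$ is smooth and positive. Enlarge them to open intervals $I_1,\dots,I_p$, keeping $I_1$ disjoint from the others. Choose a further interval $I_0$ disjoint from all of these. All closures are taken inside $J$. Put $O=I_1\times\dots\times I_p$.

Let $m_0=\kappa\chi_0L_0$, where $L_0(x)=x_1+\dots+x_p+\text{const}\ge1$ on $O$, and $\chi_0\in C_c^\infty(O)$ takes values in $[0,1]$ and equals one near $Q$. The constant $\kappa>0$ is small and fixed.

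Let $\mathbf b_j$ be the coordinate vectors, and fix an integer $R>\nu+1$. Form a list $v_1,v_2,\dots$ in which each direction $\mathbf b_j$, and each direction $\mathbf b_i-\mathbf b_j$ with $i<j$, appears $R$ times. Writing $\mathsf T^l$ for translation by $l$, expand

$$\prod_i(1-\mathsf T^{2^iv_i})=\sum_{l\in\Lambda_+}\mathsf T^l-\sum_{l\in\Lambda_-}\mathsf T^l.\tag{11}$$

The subset sums of the $2^iv_i$ are distinct, so $\Lambda_\pm$ are disjoint subsets of $\mathbb Z^p$.

Take a dyadic $h\asymp n^{-1/(2k+p+\gamma)}$ and put $a=c_1h^k$. Take a nonzero smooth $0\le\psi\le1$ supported in $(-1/2,1/2)^p$. For a centre $x^*$, define

$$u^\pm(x)=a\sum_{l\in\Lambda_\pm}\psi\big((x-x^*)/h-l\big).$$

Place about $h^{-p}$ disjoint cells of side $Ch$ in the middle half of $Q$. Our hypotheses are the functions obtained by adding to $m_0$ one of $u^+,u^-$ in each cell. They vanish outside $O$.

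They satisfy A4 for large $M$, and A5 as well. Indeed, for $v$ near $Q$ and $e\ge0$,

$$m_0(v)-m_0(v-e)\ge\kappa\min\Big(\sum_je_j,1\Big),$$

while the perturbations tend to zero in $C^1$ and are bounded in $C^k$.

For small $\kappa$ there is $c_0>0$ such that $f_\eta(x'-\mu)\ge2c_0$ for $x'\in I_0$ and all values $\mu$ of the hypotheses. Split the transition density as

$$f_\eta(x'-\mu)=c_0\mathbb I_{I_0}(x')+f_{\rm res}(x',\mu).$$

Use i.i.d. coins with success probability $q=c_0\mathrm{Leb}(I_0)$ to choose between the two parts. At a success time $t$, $X_t$ is uniform on $I_0$. Every state containing $X_t$ then lies outside $O$, so $(X_u)_{u\ge t}$ does not depend on the past. This constructs a stationary solution with $\alpha_j\le(1-q)^j$.

Since $I_1$ is disjoint from the other sides,

$$S_t\in O\quad\Longrightarrow\quad S_{t\pm j}\notin O\quad(1\le j\le p-1).\tag{12}$$

Hence $f_S(x)=\prod_{j<p}f_\eta(x_j)\,\mathbb Ef_\eta(x_p-m(S_0))$ on $O$. This is smooth and positive, uniformly over the hypotheses. All of them thus belong to $\mathcal F_{k,M}$ for large $M$.

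Let $m$ and $\tilde m$ be two hypotheses that differ in a single cell, with centre $x^*$. We shall prove that the laws of the observations satisfy

$$H^2\le Cna^2h^{p+\gamma}.\tag{13}$$

The right side is at most $1/2$ for small $c_1$. Also $\int(m-\tilde m)^2\asymp a^2h^p$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then bounds the risk below by $ca^2$, which proves the theorem.

4.3.2. *Reduction to one transition.* Revealing additional variables can only increase $H$. Reveal the coins. They cut time into independent blocks, each starting at a success, and we extend the sample to complete blocks.

Within a block of length $\ell$, replace $m$ by $\tilde m$ one transition at a time. Suppose each replacement changes the law of the observed block by at most $H_0$ in Hellinger distance. The block then contributes at most $\ell^2H_0^2$. Squared Hellinger distances are subadditive over independent blocks, and the lengths are geometric. Thus $H^2\le CnH_0^2$.

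Consider the replacement in the transition from $S_t$ to $X_{t+1}$. Choose $\varrho>0$ less than a quarter of every gap in $\Sigma_\varepsilon$ and in $\Sigma_\eta$. Require also that the intervals $N_\sigma=(\sigma-\varrho,\sigma+\varrho)$, $\sigma\in\Sigma_\eta$, avoid $I_0,\dots,I_p$. Take $\kappa$ so small that all hypotheses are bounded by $\varrho/16$.

For this comparison only, reveal whether $S_t\in Q$. Off that event the two laws agree. On it, reveal all latent variables of the block except the coordinates of $S_t$ and, if it falls in some $N_\sigma$, $X_{t+1}$. In the latter case reveal $\sigma$. Put

$$\mathsf z=\begin{cases}(\sigma,Y_{t+1})&\text{if }X_{t+1}\in N_\sigma,\\ X_{t+1}&\text{otherwise.}\end{cases}$$

By (12), and because a state with a coordinate in $N_\sigma$ lies outside $O$, the later variables depend on $(S_t,X_{t+1})$ only through $\mathsf z$. Their conditional law is the same in both models. The variables up to time $t-p$ also have the same law in both. Given these, (12) shows that the density of $S_t$ on $Q$ is either zero or a fixed multiple of

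$$\varphi(x)=f_\eta(x_p-\mu_0)\prod_{j<p}f_\eta(x_j),$$

where $\mu_0$ is a value of one of the hypotheses.

It follows that $H_0^2\le C\sup_{\mu_0}H^2(\pi,\tilde\pi)$, where

$$\pi(y,\mathsf z)=\int_Q\varphi(x)\prod_{j=1}^pf_\varepsilon(y_j-x_j)\,G(\mathsf z,m(x))\,dx,$$

$\tilde\pi$ is defined likewise with $\tilde m$, and

$$G(x',\mu)=f_{\rm res}(x',\mu),\qquad G((\sigma,z),\mu)=\int_{N_\sigma}f_\varepsilon(z-x')f_\eta(x'-\mu)\,dx'.$$

It remains to prove $H^2(\pi,\tilde\pi)\le Ca^2h^{p+\gamma}$.

4.3.3. *Dyadic decompositions.* A dyadic partition of unity around $\Sigma_\varepsilon$ gives $f_\varepsilon=\sum_df_d$, with $d=1,\frac12,\frac14,\dots$, and

$$|f_d^{(j)}|\le C_jd^{\delta-1-j}.$$

For $d<1$, $f_d$ is supported at distance of order $d$ from $\Sigma_\varepsilon$. In case (L), $|f_1^{(j)}|\le C_jf_\varepsilon$. In case (B), every $f_d$ is supported inside $[\varepsilon_-,\varepsilon_+]$, at distance at least $cd$ from the ends. The density $f_\eta$ decomposes in the same way near each $\sigma$.

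Call $\mathsf z=(\sigma,z)$ *singular* if $|z-\sigma-\sigma'|\le\varrho/2$ for some $\sigma'\in\Sigma_\varepsilon$. Call all other values of $\mathsf z$ *regular*. To study $G((\sigma,z),\cdot)$, split $f_\eta$ with a smooth cutoff equal to one within $\varrho/8$ of $\sigma$ and to zero beyond $\varrho/4$. The inner part of $G$ is a convolution evaluated at $z-\mu$. In the outer part, derivatives in $\mu$ fall on a function whose derivatives are bounded by $Cf_\eta$.

*Regular values.* There are functions $E$ and $E_*$ such that, for all relevant $\mu$ and $j\le R+1$,

$$|\partial_\mu^jG|\le E(\mathsf z),\qquad G\ge E_*(\mathsf z),\qquad\int E^2/E_*<\infty\quad(0/0=0).\tag{14}$$

For $\mathsf z=x'$, use $f_{\rm res}\ge f_\eta(x'-\mu)/2$ and the derivative bounds on $f_\eta$. They give $E^2/E_*\le C(1+|x'|)^{2R+2}e^{C\kappa|x'|}f_\eta(x')$, which is integrable for small $\kappa$. For $\mathsf z=(\sigma,z)$, differentiate $f_\varepsilon$ in the inner part, where its argument stays away from $\Sigma_\varepsilon$. This gives $|\partial_\mu^jG|\le CG$, and (14) follows.

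*Singular values.* Convolve the dyadic pieces of the two densities, putting the derivatives on the coarser piece and summing over the finer one. This gives $G=\sum_dG_d$ with

$$|\partial_\mu^jG_d|\le C_jd^{\beta-1-j},\qquad G_d=0\ \text{ if }|z-\mu-\sigma-\sigma'|>Cd.\tag{15}$$

For these values we set $E=E_*=1$.

In case (B), call a singular value *extreme* if $\sigma,\sigma'$ are both upper endpoints or both lower endpoints. For extreme values, (4) gives

$$G\asymp\big(\pm(\mu+\sigma+\sigma'-z)\big)_+^{\beta-1},\tag{16}$$

with the sign $+$ for upper endpoints. Each $G_d$ is then supported where the quantity in parentheses is of order $d$. For every other singular value, in both cases, $G\ge c$, because both densities are bounded below on a subinterval of $N_\sigma$ of fixed length.

4.3.4. *The numerator.* Let $\Gamma$ be the cube of side $h$ centred at $x^*$, and put $\upsilon(x)=a\psi((x-x^*)/h)$. Up to sign,

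$$\pi-\tilde\pi=\int_\Gamma\Big(\sum_{l\in\Lambda_+}-\sum_{l\in\Lambda_-}\Big)\Psi(x+hl,\upsilon(x))\,dx,$$

where

$$\Psi(x,\upsilon)=\varphi(x)\prod_jf_\varepsilon(y_j-x_j)\int_0^\upsilon\partial_\mu G(\mathsf z,m_0(x)+u)\,du .$$

The amplitude $\upsilon(x)$ is the same in all terms of the signed sum. The differences (11) therefore act exactly, with no linearization in $a$.

Decompose $G$ with a scale $d_0$, and the $j$th error density with a scale $d_j$. In each decomposition, merge all scales at most $h$ into one piece, labelled $h$. Regular values have only $d_0=1$. This gives $\pi-\tilde\pi=\sum_{\mathbf d}T_{\mathbf d}$. Let $d_{(1)}\ge d_{(2)}$ be the two largest of $d_0,\dots,d_p$. We claim that

$$|T_{\mathbf d}|\le Cah^p\Big(\frac h{d_{(2)}}\Big)^Rd_0^{\beta-2}\prod_{j=1}^pd_j^{\delta-1}\ \prod_{j=0}^p\Omega_j .\tag{17}$$

Here, for $d_j<1$, $\Omega_j$ is the indicator of a bounded set of measure at most $Cd_j$ in the variable $y_j$, or in $\mathsf z$ if $j=0$. For $d_0=1$, $\Omega_0=E(\mathsf z)$. For $j\ge1$ and $d_j=1$, $\Omega_j=f_\varepsilon(y_j-x_j^*)$.

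To prove (17), note that the $p+1$ decomposed factors depend on $x$ through the forms $x_1+\dots+x_p,\ x_1,\dots,x_p$. One of the directions in (11) leaves all these forms fixed except the two with the largest scales. If $d_{(2)}>h$, the $R$ differences in that direction give the factor $(h/d_{(2)})^R$. If $d_{(2)}=h$, no derivative is needed.

The merged piece of $f_\varepsilon$ is bounded by $Ch^{\delta-1}$. The derivative of the merged piece of $G$ has $\mathbb L_1$-norm in $\mu$ at most $C\sum_{d\le h}d^{\beta-1}\le Ch^{\beta-1}$. Its absolute integral over a cube of side $Ch$ is thus at most $Ch^{p+\beta-2}$, uniformly in $u\in[0,a]$. This proves (17).

4.3.5. *The denominator.* In case (L), $f_\varepsilon(u+v)\asymp f_\varepsilon(u)$ for bounded $v$. Hence

$$\pi\ge cE_*(\mathsf z)\prod_jf_\varepsilon(y_j-x_j^*).\tag{18}$$

In case (B), fix $(y,\mathsf z)$ with $\pi\ne\tilde\pi$. Let $\ell_j(x)$ be the signed distance from $y_j-x_j$ to the ends of $[\varepsilon_-,\varepsilon_+]$, positive inside. For extreme $\mathsf z$, let $\ell_0(x)=\pm(m_0(x)+\sigma+\sigma'-z)$ as in (16). Otherwise let $\ell_0=1$. Since $\pi\neq\tilde\pi$, all $\ell_j(x^*)$ are at least $-Ch$. Put $\lambda=\max_{0\le j\le p}\ell_j(x^*)$.

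Suppose first that $\lambda\ge C_1h$, with $C_1$ large. Any $p$ of the $p+1$ forms are linearly independent. Moving from $x^*$ by a small multiple of $\lambda$, we can therefore raise all the small $\ell_j$ while the largest stays above $\lambda/2$. This gives a ball of radius $c\lambda$ in $Q$ on which all $\ell_j\ge c\lambda$. Since $|m-m_0|\le a=o(h)$, integration over this ball yields $\pi\ge cE_*\lambda^{\nu-1}$. The supports of the pieces show that $d_{(1)}\le C\lambda$ whenever $T_{\mathbf d}\neq0$. Hence

$$\pi\ge cE_*(\mathsf z)\,d_{(1)}^{\nu-1}\qquad\text{wherever }T_{\mathbf d}\ne0.\tag{19}$$

Suppose next that $\lambda<C_1h$. Then $\mathsf z$ is extreme, and near $x^*$ the $\ell_j$ are affine, with gradients $\pm\kappa(1,\dots,1)$ and $\pm\mathbf b_j$. Unless all the latter signs are opposite to the first, some direction raises all the $\ell_j$. In that case $\pi\ge c$, and (19) holds again.

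What remains is an exceptional set $\mathcal E$, made of $Ch$-neighbourhoods of one point of the upper frontier and one point of the lower frontier. The two are symmetric, so consider the upper one. Put

$$v_j=y_j-\varepsilon_-,\qquad D=m(v)+\varepsilon_++\eta_+-z,$$

so that $|v-x^*|$ and $|D|$ are at most $Ch$. The change of variables in Lemma 4.1, together with (16), gives $\pi\asymp D_+^{\nu-1}$. By (15) and the support property following (16),

$$|\partial_\mu G|\le C(\mu+\sigma+\sigma'-z)_+^{\beta-2}.$$

The same change of variables therefore gives $|\pi-\tilde\pi|\le Ca(D+a)_+^{\nu-2}$. Bound $(\sqrt\pi-\sqrt{\tilde\pi})^2$ by $|\pi-\tilde\pi|$ for $D\le a$, and by $(\pi-\tilde\pi)^2/\pi$ for $D>a$. Since $\nu>2$,

$$\int_{\mathcal E}(\sqrt\pi-\sqrt{\tilde\pi})^2\le Ch^p\Big(a^\nu+a^2\int_a^{Ch}D^{\nu-3}dD\Big)\le Ca^2h^{p+\nu-2}.\tag{20}$$

4.3.6. *Summation.* Put $\iota=0$ and $\mathcal E=\emptyset$ in case (L), and $\iota=\nu-1$ in case (B). Integrating over $\{\pi\ne\tilde\pi\}\setminus\mathcal E$ and using (14) and (17)–(19), we find

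$$\int\frac{T_{\mathbf d}^2}\pi\le Ca^2h^{2p}\Big(\frac h{d_{(2)}}\Big)^{2R}d_{(1)}^{-\iota}\,d_0^{2\beta-3}\prod_{j=1}^pd_j^{2\delta-1}.$$

We sum the square roots by Minkowski's inequality. Because $R>\nu+1$, the sum over all scales other than the largest is bounded by a constant times the term in which they all equal $h$. The largest scale is either $d_0$ or one of the others. Thus

$$\int\frac{(\pi-\tilde\pi)^2}{\pi}\le Ca^2h^{p+2p\delta}\bigg[\Big(\sum_{d}d^{(2\beta-3-\iota)/2}\Big)^2+h^{2s-2}\Big(\sum_{d}d^{(2\delta-1-\iota)/2}\Big)^2\bigg],\tag{21}$$

where the sums run over dyadic $d\in[h,1]$.

In case (L), the second sum is bounded. The first is bounded if $\beta>3/2$. Otherwise its square is at most $Ch^{2\beta-3}\ln^2(1/h)\le Ch^{2s-2}$, because $\delta\ge1$. So (21) is at most $Ca^2h^{p+2p\delta}(1+h^{2s-2})$.

In case (B), $2\beta-3-\iota=\nu-2-2p\delta$, which is nonzero. The first term in the bracket is thus at most $C(1+h^{\nu-2-2p\delta})$. Also $2\delta-1-\iota=2\delta-\nu<0$, so the second term is at most $Ch^{2s-2+2\delta-\nu}=Ch^{\nu-2-2p\delta}$. Adding (20), we obtain the bound $Ca^2h^p(h^{2p\delta}+h^{\nu-2})$.

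In both cases $H^2(\pi,\tilde\pi)\le Ca^2h^{p+\gamma}$. This proves (13) and the theorem. □

## References

[1] Carpentier, A. and Schlüter, T. (2016) Learning relationships between data obtained independently. *Proc. AISTATS*.

[2] Chichignoud, M., Hoang, V.H., Pham Ngoc, T.M. and Rivoirard, V. (2017) Adaptive wavelet multivariate regression with errors in variables. *Electron. J. Stat.* 11.

[3] Comte, F. (2004) Kernel deconvolution of stochastic volatility models. *J. Time Ser. Anal.* 25.

[4] Comte, F., Lacour, C. and Rozenholc, Y. (2010) Adaptive estimation of the dynamics of a discrete time stochastic volatility model. *J. Econometrics* 154.

[5] Dattner, I., Goldenshluger, A. and Juditsky, A. (2011) On deconvolution of distribution functions. *Ann. Statist.* 39.

[6] Dedecker, J., Samson, A. and Taupin, M.-L. (2014) Estimation in autoregressive model with measurement error. *ESAIM Probab. Stat.* 18; arXiv:1105.1310.

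[7] Delaigle, A. and Meister, A. (2011) Nonparametric function estimation under Fourier-oscillating noise. *Statist. Sinica* 21.

[8] Fan, J. and Masry, E. (1992) Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.* 43.

[9] Fan, J. and Truong, Y.K. (1993) Nonparametric regression with errors in variables. *Ann. Statist.* 21.

[10] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022) Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

[11] Goldenshluger, A. and Tsybakov, A. (2004) Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68.

[12] Hall, P., Nussbaum, M. and Stern, S.E. (1997) On the estimation of a support curve of indeterminate sharpness. *J. Multivariate Anal.* 62.

[13] Härdle, W., Park, B.U. and Tsybakov, A. (1995) Estimation of non-sharp support boundaries. *J. Multivariate Anal.* 55.

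[14] Kato, K. and Sasaki, Y. (2019) Uniform confidence bands for nonparametric errors-in-variables regression. *J. Econometrics* 213; arXiv:1702.03377.

[15] Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

[16] Prouhet, E. (1851) Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* 33.

[17] Rigollet, P. and Weed, J. (2019) Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8.

[18] Schennach, S.M. and Hu, Y. (2013) Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* 108.

[19] Tsybakov, A. (2009) *Introduction to Nonparametric Estimation.* Springer, New York.

[20] Yokoyama, R. (1980) Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52.
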